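# Conditional Correlated Equilibrium with Unbounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the patterns of play that can arise in a repeated game when no player has conditional swap regret, as the length $k$ of the conditioning history grows. For each $k$, the limiting distributions of $m$ consecutive rounds form a polytope, and these polytopes are nested. We prove a dichotomy for all finite games with rational losses. Either memory has no effect, or, for all large $m$, the polytopes approach their limit at the rate $\Theta(1/k)$ and membership in that limit is undecidable. In the second case we also determine the rational affine sections of the limit: as $m$ varies, they are exactly the compact convex sets defined by recursively enumerable families of rational linear inequalities. A game without ties is in the second case unless its only correlated equilibrium is a pure profile. Finally, we show that two rounds suffice for these results once actions are duplicated.

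## 1 Introduction

One of the main uses of regret minimization is to predict how a repeated game will be played. When every player has sublinear swap regret [3], the empirical distribution of play approaches the set of correlated equilibria [1, 6, 9], and any point of that set can be the limit. The prediction is exact, and it consists of finitely many linear inequalities.

Mohri and Yang [11] strengthened swap regret by letting the replacement of an action depend on the player's own last $k$ actions. They showed that this *$k$-gram conditional swap regret* can be minimized for each $k$. For $k=2$ they also gave the corresponding prediction: the empirical distribution of two consecutive rounds approaches the polytope of *conditional correlated equilibria*. They later extended the regret to finite-state transducers [12], and a theorem of Lehrer [10] provides a single algorithm for all $k$ at once. To our knowledge, the behavior of the equilibria as $k$ grows has not been studied.

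As an example, suppose that play in matching pennies cycles through HH, HT, TT, TH. Neither player has swap regret. But each can infer the opponent's current action from his own last two, so bigram regret rules the pattern out. Memory does not restrict the frequencies of single rounds. It restricts how rounds follow one another, and with that, quantities such as switching costs. We therefore fix a window length $m$ and ask which distributions of $m$ consecutive rounds survive every memory length. One might expect some finite memory to settle the matter.

The answer depends on a property of the game that we call *sensitivity*. In a game that is not sensitive, swap regret already implies everything that longer memories do (Theorem 2). In every sensitive game, matching pennies included, any effectively described compact convex set is a section of the surviving set for large $m$ (Theorem 3). Membership is then undecidable, although the game and the window are fixed. Approximation remains possible: memory $k$ determines the surviving set within $(m-1)/k$, and the order $1/k$ is optimal in every sensitive game (Theorem 4).

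The closest results we know come from other fields. Marginals of stationary processes on a line form polytopes, but extension problems in the plane are undecidable [8], and for large alphabets the planar marginal sets are not semialgebraic [16]. Membership is undecidable for certain sets of quantum correlations of fixed size [7]. In game theory, Phelan and Skrzypacz [13] characterize when given finite-state strategies form a correlated sequential equilibrium under private monitoring. Ummels and Wojtczak [15] prove undecidability for Nash equilibria of stochastic games by building a machine into the game. Here time is one-dimensional, the game has no states and is not ours to design, and we characterize both the games and the sets that occur. Section 2 gives the definitions.

## 2 Learning set-up and model

Let $G$ be a game with players $1,\dots,K$, finite action sets $\mathcal N_i$, profiles $\mathcal S=\prod_i\mathcal N_i$, and rational losses $l^{(i)}\colon\mathcal S\to[0,1]$. We write $s^i$ for the action of player $i$ in $s$. For a word $W$ of profiles, $W^i$ is the word of his actions, which we call his *view*. His gain from playing $b$ instead is
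$$g_{i,b}(s)=l^{(i)}(s)-l^{(i)}(b,s^{-i}).$$
The mean of $f$ under $\nu$ is written $\nu(f)$. Distances between distributions are in total variation.

The $k$-gram conditional swap regret of player $i$ along a play $s_1,s_2,\dots$ is
$$\mathrm{Reg}^{(i)}_k(T)=\max_{\varphi\colon\mathcal N_i^k\to\mathcal N_i}\ \sum_{t=k}^T g_{i,\varphi(s^i_{t-k+1},\dots,s^i_t)}(s_t).$$
In [11] the current action is averaged over its distribution. By Azuma's inequality, the two versions differ by $o(T)$ almost surely. A play is *$k$-regret-free* if $\mathrm{Reg}^{(i)}_k(T)=o(T)$ for all $i$, and *$\infty$-regret-free* if this holds for every $k$. Let $\widehat P^m_T$ be the empirical distribution of the windows of $m$ consecutive profiles up to time $T$.

**Definition 1.** *A stationary process $(S_t)_{t\in\mathbb Z}$ with values in $\mathcal S$ is **$k$-obedient** if, for all $i$ and $b$,*
$$\mathbb E\big[g_{i,b}(S_0)\mid S^i_{-k+1},\dots,S^i_0\big]\le0. \tag{1}$$
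*It is **$\infty$-obedient** if this holds for every $k$. For $1\le k\le\infty$, we denote by $\mathcal E^m_k$ the set of laws of $(S_1,\dots,S_m)$ over all $k$-obedient processes.*

For every $k$, the set $\mathcal E^1_k$ is the set of correlated equilibria, since independent draws from a correlated equilibrium are $\infty$-obedient. The set $\mathcal E^2_2$ consists of the conditional correlated equilibria of [11] whose two marginals agree, as they must in any empirical limit.

**Theorem 1.** *Let $m\ge1$.*

*(a) For $1\le k\le\infty$, every limit point of $\widehat P^m_T$ along a $k$-regret-free play lies in $\mathcal E^m_k$. Every element of $\mathcal E^m_k$ is the limit along some such play.*

*(b) For finite $k$, the set $\mathcal E^m_k$ is a rational polytope computable from $(G,k,m)$. Moreover, $\mathcal E^m_\infty=\bigcap_k\mathcal E^m_k$.*

The argument is standard and is given in Appendix 9.

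**Remark 1.** The plays in (a) can be produced by algorithms that have no regret against arbitrary opponents: follow the play, and switch to the algorithm of [10] if anyone leaves it. The proof also shows that the limit set is still $\mathcal E^m_\infty$ if we add any countable family of rules that read the player's own actions, such as all finite-state transducers.

The question of this paper can now be stated: *does the chain $\mathcal E^m_1\supseteq\mathcal E^m_2\supseteq\cdots$ stabilize, and if not, what is its limit?*

## 3 Sensitive Games

Let $U\subseteq\mathcal S$ be the union of the supports of all correlated equilibria.

**Definition 2.** *Player $i$ is **sensitive** if he uses at least two actions in $U$, and $g_{i,b}(u)>0$ for some $u\in U$ and some $b$. The game is **sensitive** if one of its players is.*

Sensitivity can be tested by solving $|\mathcal S|$ linear programs.

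**Theorem 2.** *If $G$ is not sensitive, then $\mathcal E^m_\infty=\mathcal E^m_1$ for every $m$.*

*Proof.* Consider a stationary process whose one-round law is a correlated equilibrium, and a player $i$ who is not sensitive. The process takes values in $U$. If $i$ uses a single action in $U$, then (1) reduces to his correlated equilibrium inequality. Otherwise $g_{i,b}\le0$ on $U$ for all $b$. In both cases (1) holds for $i$ and every $k$. $\square$

Without ties, this case is as small as it could be.

**Proposition 1.** *Suppose that each player has a unique best response to each pure profile of the others. Then $G$ is sensitive if and only if $|U|>1$.*

The proof is given in Appendix 10. Thus matching pennies, Chicken and the Battle of the Sexes are sensitive, while the Prisoner's Dilemma is not.

## 4 Messages in Obedient Play

Throughout this section, $G$ is sensitive. We show that obedient play can carry two streams of symbols. One is read by a chosen player, and the other is hidden from all sensitive players. The chosen player's incentives then impose linear conditions of our choice on his beliefs about the hidden stream. The difficulty is to do this in an arbitrary game without disturbing anyone else's incentives.

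Fix a rational correlated equilibrium $\pi$ with support $U$, for instance the average of the vertices of the polytope. Each player's action partitions $U$ into *cells*. Say that player $i$ *sees* a function on $U$ if it is constant on each of his cells. No sensitive player sees an injective function. Indeed, if $g_{i,b}(u)>0$, the inequalities for $\pi$ force the cell of $u$ to contain another profile.

Choose a sensitive player whose partition is not strictly refined by that of any other sensitive player. Call the sensitive players with this same partition *insiders*, and the other sensitive players *outsiders*. No outsider sees the action of an insider.

We first find a belief at which some insider is indifferent to a deviation.

**Lemma 1.** *There are an insider, whom we name player 1, a gain function $g^*=g_{1,b^*}$, a cell $A$ of his partition, a rational distribution $\rho$ with support $A$, and $\eta\in(0,1]$ such that, with $\pi_A=\pi(\cdot\mid A)$:*

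*(i) $\rho(g^*)=0$, and $g^*$ is not constant on $A$;*

*(ii) $\pi_A(g_{i,b})\le\eta\,\rho(g_{i,b})\le0$ for every insider $i$ and every $b$.*

*Proof.* Let $A$ be a cell containing a profile $u$ at which some insider has a positive gain. Let $\mathcal G$ be the set of insiders' gain functions that do not vanish identically on $A$. Each has $\pi_A(g)\le0$.

If $\pi_A(g)=0$ for some $g\in\mathcal G$, take $g^*=g$, $\rho=\pi_A$ and $\eta=1$. Otherwise, move along the segment from $\pi_A$ to $\delta_u$ until some $g^*\in\mathcal G$ first has mean zero. This happens at a rational point $\rho$ before $\delta_u$ is reached, and (ii) holds with $\eta=\min_{g\in\mathcal G}|\pi_A(g)|$. In both cases $g^*$ is nonzero on $A$ with mean zero, so it is not constant. $\square$

Fix $u_+,u_-\in A$ with $\gamma=g^*(u_+)-g^*(u_-)\in(0,2]$.

When $L\nu$ has integer entries, a *$\nu$-deck* of $L$ cards is a uniformly random arrangement of the multiset $L\nu$. A random word $W$ over $U$ is *neutral* if, for every player $i$ and position $r$, the law of $W_r$ given $W^i$ is $\pi$ conditioned on the action $W^i_r$. A $\pi$-deck is neutral, because the cards of each cell are uniformly arranged among the positions showing that cell.

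The next lemma sends a bit inside a neutral word. It borrows parity sharing and shuffling from cryptography, in particular from card-based protocols [5].

**Lemma 2.** *Let $f\colon U\to\mathbb R$ be nonconstant. There are neutral words $C^f_0,C^f_1$ of the same length, in which the profiles have frequencies exactly $\pi$, such that:*

*(i) the bit $\beta$ is determined by the values of $f$ along $C^f_\beta$;*

*(ii) if player $i$ does not see $f$, the law of his view of $C^f_\beta$ does not depend on $\beta$.*

*Proof.* Draw a $(\pi\otimes\pi)$-deck of ordered pairs, reverse each pair independently with probability $1/2$, and write the result as a word $W$. Its frequencies are $\pi$. Given the reversals and $W^i$, each pair has law $\pi\otimes\pi$ conditioned on the two actions of player $i$. Hence $W$ is neutral.

Let $\beta(W)$ be the parity of the number of pairs $(s,s')$ with $f(s)>f(s')$. Reversing a pair with $f(s)\ne f(s')$ flips it, so both values occur. Let $C^f_\beta$ be $W$ conditioned on $\beta(W)=\beta$. This gives (i). If $i$ sees $f$, then $\beta(W)$ is a function of $W^i$, and conditioning preserves neutrality for him.

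If $i$ does not see $f$, choose $s,s'$ in one of his cells with $f(s)\neq f(s')$. At least two pairs of $W$ consist of $s$ and $s'$. Fix a position $r$, and reverse the first such pair that does not contain position $r$. This map is an involution. It preserves the law of $W$, fixes $(W^i,W_r)$, and flips $\beta(W)$. So $\beta(W)$ is independent of $(W^i,W_r)$, which gives both (ii) and neutrality for $i$. $\square$

Now fix finite sets $\mathcal X,\mathcal H$ and a function $c\colon\mathcal H\to\mathbb Z^J$. A *label* is a pair $(x,h)\in\mathcal X\times\mathcal H$. Choose $L_0\ge1$ such that $L_0\rho$ is integral and $L_0\rho(u_\pm)\ge\max_{j,h}|c_j(h)|$. Then choose $L$ such that $L\pi$ is integral and $\eta L\min_U\pi\ge JL_0$. A random *block* with label $(x,h)$ is generated as follows.

1. *Test section.* Take the multiset $L\pi$. For each $j\le J$, put the mark $j$ on $L_0$ cards forming the multiset $L_0\rho+c_j(h)(\delta_{u_+}-\delta_{u_-})$, marking no card twice. There are enough cards by the choice of $L$. Shuffle uniformly. The section is the resulting word of profiles.
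2. *Private section.* Encode $x$ and the positions of all marks with a fixed number of bits. Replace each bit $\beta$ by an independent copy of $C^f_\beta$, where $f(s)$ is the index of the action $s^1$.
3. *Secret section.* Encode $h$ in the same way, using an injective $f$.
4. *Clock section.* Let $R$ be the total length of the three sections above. Draw an independent $\pi$-deck of $L$ cards and repeat each card $R$ times.

The sections are played in the order clock, private, secret, test. A block has length $n=(L+1)R$ and frequencies exactly $\pi$. It determines its label, and player 1 can read $x$ and the marks from his own actions before the test begins. Since $\rho(g^*)=0$, every block satisfies
$$\sum_{\text{cards }s\text{ marked }j}g^*(s)=\gamma\,c_j(h). \tag{2}$$

Player 1 can also locate the blocks: *in any concatenation of blocks, any $2n$ consecutive actions of player 1 determine where the blocks begin.* To see this, divide each block into $L+1$ segments of length $R$. His action is constant on each of the first $L$, and it changes at least twice inside the last. Search the $2n$ actions for the first occurrence of $R$ copies of one action followed by $R$ copies of another. There is one, because the window contains a whole block. The change in its middle cannot lie inside or at either end of a last segment, since the occurrence would then cover that segment. It therefore separates two clock segments. From there, the first nonconstant segment of length $R$ lies in the window and ends a block.

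For $m>2n$, define a linear map $\Gamma$ from real vectors indexed by $m$-tuples of labels to $\mathbb R^{\mathcal S^m}$. Given a tuple, concatenate independent blocks with those labels, and take the law of the window of length $m$ that starts at a uniform position in the first block. Extend linearly. The coefficients of $\Gamma$ are rational.

**Lemma 3.** *(a) Let $(X_\tau,H_\tau)_{\tau\in\mathbb Z}$ be a stationary process of labels, and let $\mu$ be the law of $m$ consecutive labels. If $\mathbb E[c(H_0)\mid X_{-k},\dots,X_0]=0$, then $\Gamma\mu\in\mathcal E^m_k$.*

*(b) For any real vector $\mu$, its marginal on the first two labels is determined by $\Gamma\mu$. If $\Gamma\mu\in\mathcal E^m_\infty$, this marginal is the law of two consecutive labels of a stationary process with $\mathbb E[c(H_0)\mid X_0,X_{-1},\dots]\le0$ in every coordinate.*

*Proof.* (a) Draw the blocks independently given the labels, concatenate them, and shift by an independent uniform offset in $\{0,\dots,n-1\}$. The result is stationary, with $m$-round law $\Gamma\mu$ and one-round law $\pi$. By the proof of Theorem 2, players who are not sensitive satisfy (1).

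For a sensitive player, it suffices to verify (1) under finer conditioning. We reveal to him the offset and his entire view of blocks $-k,\dots,0$, where block $0$ contains the current round. There are three cases.

*The round is not in the test section.* Reveal also all labels and all marked decks. The clock sections and the words $C^f_\beta$ are then independent and neutral. So the current profile has law $\pi$ conditioned on his action, and (1) holds.

*The round is in the test section and he is an outsider.* By Lemma 2(ii), his view of the other sections is independent of the labels and marked decks. With their marks erased, the test sections are independent $\pi$-decks, whatever the labels. Again the current profile has law $\pi$ conditioned on his action.

*The round is in the test section and he is an insider.* Reveal also $X_{-k},\dots,X_0$ and the marks of these blocks. Given all labels and marked decks, the law of his view of the other sections depends only on what has just been revealed, by Lemma 2(ii) for the secret sections. That view can therefore be dropped from the conditioning.

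What remains is $X_{-k},\dots,X_0$ and the sequence of pairs (mark, cell) in each test section. Each such sequence is a uniform arrangement of a multiset that does not depend on the label. The sequences are thus independent of the labels, and the conditional mean of $c(H_0)$ is zero.

Given the labels as well, the current card is uniform among the cards with its mark and cell. The number of these cards is fixed, so this law is affine in $c(H_0)$, and averaging replaces $c(H_0)$ by $0$. The player's belief is therefore:

- $\rho$, for a marked card;
- $\pi(\cdot\mid A')$, for a card in a cell $A'\ne A$;
- proportional to $\pi_A-\eta'\rho$ with $\eta'=JL_0/(L\pi(A))\le\eta$, for an unmarked card in $A$.

By Lemma 1(ii) and the inequalities for $\pi$, each belief gives all his gain functions a nonpositive mean.

(b) The first $2n$ actions of a window determine its offset. So the weight that $\Gamma\mu$ gives to windows beginning with two blocks labelled $y_1,y_2$ is $1/n$ times the marginal of $\mu$ at $(y_1,y_2)$.

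Now let $S$ be $\infty$-obedient with $m$-round law $\Gamma\mu$. Almost surely, each of its windows of length $m$ occurs in a concatenation of blocks. The last $2n$ actions of player 1 assign to every round a position within a block. Since $m>2n$, this position advances by one modulo $n$ at each round, and the pieces so delimited are blocks. By stationarity, the position of a given round is uniform. Conditionally on a block starting at a given round, the labels form a stationary process $(X_\tau,H_\tau)$ with the required two-label law.

Let $B$ be an event depending on finitely many of $X_0,X_{-1},\dots$. Consider the event that the current round carries the mark $j$ and that the symbols of the current and earlier blocks satisfy $B$. It is determined by finitely many past and present actions of player 1. By (1), the expectation of $g^*$ on it is nonpositive. Summing over the positions in a block and using (2), that expectation equals $(\gamma/n)\,\mathbb E[c_j(H_0)\mathbf 1_B]$. Since $B$ is arbitrary, the claim follows. $\square$

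## 5 Unbounded Memory Scenario

Call a convex subset of $\mathbb R^d$ *effective* if it is the intersection of a recursively enumerable family of closed half-spaces with rational coefficients. By Theorem 1(b), the preimage of $\mathcal E^m_\infty$ under an injective rational affine map is compact and effective. In a sensitive game there is no other restriction.

**Theorem 3.** *Let $G$ be sensitive and let $\mathcal V\subset\mathbb R^d$ be a compact effective convex set. For every sufficiently large $m$, there is an injective affine map $v\mapsto P_v$ from $\mathbb R^d$ to $\mathbb R^{\mathcal S^m}$, with rational coefficients, such that*
$$P_v\in\mathcal E^m_\infty\iff v\in\mathcal V.$$

We first describe $\mathcal V$ by a weighted automaton. For a word $w=x_1\cdots x_r$, write $M_w=M_{x_1}\cdots M_{x_r}$. Vectors are rows.

**Lemma 4.** *There are integer $D\times D$ matrices $M_1,\dots,M_e$ and an injective rational affine map $z\colon\mathbb R^d\to\mathbb R^D$ such that $v\in\mathcal V$ if and only if $z(v)M_w\ge0$ for every word $w$ over $\{1,\dots,e\}$, including the empty word.*

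The proof, in Appendix 11, adapts the classical encoding of Diophantine equations by weighted automata [14]. Related positivity questions are known to be undecidable for probabilistic automata [2] and linear predictive models [17]. We will use obedience to force the entries of $z(v)M_w$ to be probabilities, up to scale.

*Proof of Theorem 3.* Let $\Lambda$ be a positive integer with $\|yM_x\|_1\le\Lambda\|y\|_1$ for all $y$ and $x$. Let $\mathcal X=\{0,1,\dots,e\}$. Let $\mathcal Q\subset\mathbb Z^D$ consist of zero and the unit vectors, and let $\mathcal H=\mathcal Q\times\mathcal X\times\mathcal Q$. Define $c\colon\mathcal H\to\mathbb Z^{eD}$ by its $e$ vector components
$$c^{(x)}(q,x',q')=(e+1)\Lambda\,\mathbf 1\{x'=x\}\,q'-qM_x,\qquad x=1,\dots,e.$$
These data fix the blocks of Section 4. Take any $m>2n$. Multiply $z$ by a positive rational so that $\|z(v)\|_1\le1/(m+1)$ on $\mathcal V$.

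*The process for $v\in\mathcal V$.* Let the $X_\tau$ be independent and uniform on $\mathcal X$. For any $v\in\mathbb R^d$, set
$$z_\tau=\begin{cases}z(v)&\text{if }X_\tau=0,\\ z_{\tau-1}M_{X_\tau}/\Lambda&\text{otherwise.}\end{cases}$$
This is almost surely well defined, and $\|z_\tau\|_1\le\|z(v)\|_1$. If $v\in\mathcal V$, then $z_\tau\ge0$.

For such $v$, draw an independent uniform residue $\theta$ modulo $m+1$. Given $X$ and $\theta$, draw the $Q_\tau\in\mathcal Q$ independently, with mean $(m+1)z_\tau$ if $\tau\equiv\theta$, and with $Q_\tau=0$ otherwise. Then $\mathbb E[Q_\tau\mid X]=z_\tau$. Put $H_\tau=(Q_\tau,X_{\tau+1},Q_{\tau+1})$. The label process is stationary, and
$$\mathbb E[c^{(x)}(H_0)\mid X_0,X_{-1},\dots]=(e+1)\Lambda\cdot\frac1{e+1}\cdot\frac{z_0M_x}{\Lambda}-z_0M_x=0. \tag{3}$$

*The map.* Labels $1,\dots,m$ are determined by $(X_\tau,Q_\tau)_{1\le\tau\le m+1}$, and at most one of these $Q_\tau$ is nonzero. The outcome in which $X_1\cdots X_{m+1}=w$ and $Q_\tau$ is the $p$-th unit vector has weight
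$$\mathbb E\big[\mathbf 1\{X_1\cdots X_{m+1}=w\}\,z_{\tau,p}\big].$$
The outcome with the same $w$ and all $Q_\tau=0$ receives what is left of $(e+1)^{-(m+1)}$.

These formulas make sense for every $v\in\mathbb R^d$. They define a real vector $\mu_v$, indexed by $m$-tuples of labels and affine in $v$. Its coefficients are rational. Indeed, $z_0$ is independent of $X_1,X_2,\dots$, and $\bar z=\mathbb E[z_0]$ solves the rational linear system
$$\bar z=\frac1{e+1}\Big(z(v)+\sum_{x=1}^e\bar zM_x/\Lambda\Big),$$
whose right side is a contraction in $\bar z$.

For every $v$, the formulas give $\mu_v(Q_1)=\bar z$ and $\mu_v(\mathbf 1\{X_2=x\}Q_2)=\bar zM_x/((e+1)\Lambda)$ for $x\ge1$. They therefore yield
$$\mu_v\big(c(H_1)\big)=0,\qquad \mu_v\big(\mathbf 1\{X_1=0\}\,Q_1\big)=\frac{z(v)}{e+1}. \tag{4}$$
Set $P_v=\Gamma\mu_v$. By Lemma 3(b) and (4), $P_v$ determines $z(v)$, so the map is injective. If $v\in\mathcal V$, then (3) and Lemma 3(a) give $P_v\in\mathcal E^m_k$ for all $k$, hence $P_v\in\mathcal E^m_\infty$.

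*The converse.* Suppose that $P_v\in\mathcal E^m_\infty$, and now let $(X_\tau,H_\tau)$ be the process provided by Lemma 3(b). Its two-label law is that of $\mu_v$. So it has the form $H_\tau=(Q_\tau,X_{\tau+1},Q_{\tau+1})$ and satisfies (4). The conditional expectation $\mathbb E[c(H_0)\mid X_0,X_{-1},\dots]$ is nonpositive and has mean zero, so it vanishes.

For a word $w$ of length $r$ over $\{1,\dots,e\}$, define
$$\xi(w)=\mathbb E\big[\mathbf 1\{X_0=0,\ X_1\cdots X_r=w\}\,Q_r\big]\ge0.$$
Integrating $c^{(x)}(H_r)$ over the event in this formula gives $(e+1)\Lambda\,\xi(wx)=\xi(w)M_x$. By (4), $\xi$ equals $z(v)/(e+1)$ at the empty word. By induction, $z(v)M_w$ is a positive multiple of $\xi(w)$, and so is nonnegative. Lemma 4 gives $v\in\mathcal V$. $\square$

**Corollary 1.** *Let $G$ be sensitive, and fix any sufficiently large $m$. Deciding whether a rational distribution lies in $\mathcal E^m_\infty$ is complete for the class of co-recursively enumerable problems. The set $\mathcal E^m_\infty$ is not semialgebraic.*

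*Proof.* By Theorem 1(b), non-membership is certified by some finite $k$. For hardness, let $\mathrm{Halt}\subset\{1,2,\dots\}$ be the halting set, and apply Theorem 3 to
$$\mathcal V=\Big\{(x,y)\in[0,1]^2:\ y-\frac{2x}{p}+\frac1{p^2}\ge\frac1{p^2(p+1)^2}\ \text{ for all }p\in\mathrm{Halt}\Big\}.$$
At $(x,x^2)$ the left side equals $(x-1/p)^2$. Hence $(1/p,1/p^2)\in\mathcal V$ if and only if $p\notin\mathrm{Halt}$, which gives the reduction. Both $\mathrm{Halt}$ and its complement are infinite, so $\{x:(x,x^2)\in\mathcal V\}$ has infinitely many connected components. This would be impossible if $\mathcal E^m_\infty$ were semialgebraic. $\square$

**Remark 2.** A rational distribution outside $\mathcal E^m_\infty$ is excluded by some finite memory. By Corollary 1, no computable function of the distribution bounds the memory needed.

## 6 Memory-Dependent Bounds

We next measure how much is lost by stopping at memory $k$. Let
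$$\Delta^m_k=\max_{P\in\mathcal E^m_k}\operatorname{dist}(P,\mathcal E^m_\infty).$$

**Theorem 4.** *In every game, $\Delta^m_k\le(m-1)/k$. If $G$ is sensitive, there is $\kappa>0$ such that, for all sufficiently large $m$, we have $\Delta^m_k\ge\kappa/k$ for every $k\ge1$.*

*Proof.* The upper bound uses the usual symmetrization by independent pieces (see [16]). Take a $k$-obedient process, concatenate independent copies of $(S_1,\dots,S_k)$, and shift by a uniform offset. Given the offset, a player's actions in earlier pieces are independent of the current piece, which contains at most $k$ of his actions. The new process is therefore $\infty$-obedient. A window of $m$ rounds meets more than one piece with probability at most $(m-1)/k$, and otherwise it has the original law.

For the lower bound, we disclose a hidden sign just rarely enough that it is forgotten each time. Take $\mathcal X=\{-1,0,1\}$, $\mathcal H=\{-1,1\}\times\{0,1\}$ and $c(\sigma,\epsilon)=\sigma\epsilon$. These data do not depend on $k$. Let $m>2n$. Call a sequence of labels *consistent* if $\sigma$ is constant along it and $X_{\tau+1}=\sigma\epsilon_\tau$.

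Draw $\sigma$ uniformly. Let $\epsilon_\tau=1$ exactly on an independent uniform residue class modulo $k+2$, and define $X$ by consistency. If $\epsilon_0=1$, then $X_{-k}=\dots=X_0=0$ for either sign. Thus $\mathbb E[c(H_0)\mid X_{-k},\dots,X_0]=0$, and Lemma 3(a) gives a distribution $P\in\mathcal E^m_k$.

Call a round *good* if the window of length $m$ ending there occurs in a concatenation of blocks with consistent labels, and *bad* otherwise. Call it *positive* if it is good and ends a block with $c=1$. Under $P$, the last round is never bad, and it is positive with probability $1/(2n(k+2))$. We claim that every $\infty$-obedient process satisfies
$$\gamma\,\mathbb P(\text{positive})\le(3n+7)\,\mathbb P(\text{bad}). \tag{5}$$

Consider the following rule for player 1. Whenever his last $2n$ actions could come from a concatenation of blocks, he parses them. At the end of each private section he reads $x$, and he remembers the last nonzero value read, if any. At marked rounds he plays $b^*$ if that value is $+1$. He makes no other change. By (1) and martingale convergence, his expected gain in each round is nonpositive.

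Fix a realization in which rounds $1,\dots,T$ include $N_+$ positive rounds and $N_-$ bad ones. The good rounds form at most $N_-+1$ maximal intervals. Each interval consists of complete blocks with consistent labels and at most two incomplete blocks.

In a complete block, the rule acts on all marked rounds or on none, so by (2) it gains $\gamma c$ or $0$. This is zero when $\epsilon=0$. In the tests of all complete blocks after the first one with $\epsilon=1$, the remembered value is $\sigma$. Hence the rule gains exactly $\gamma\mathbf 1\{c=1\}$ in all complete blocks of the interval but one.

In each of the at most three exceptional blocks, the gain is at least $-n$ and there is at most one positive round. Each bad round costs at most $1$. Since $\gamma\le2$, the total gain is at least
$$\gamma N_+-N_--3(n+2)(N_-+1).$$
Taking expectations, dividing by $T$ and letting $T\to\infty$ proves (5).

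If an element of $\mathcal E^m_\infty$ is at distance $\delta$ from $P$, then (5) gives
$$\gamma\Big(\frac1{2n(k+2)}-\delta\Big)\le(3n+7)\delta,\qquad\text{so}\qquad\delta\ge\frac{\gamma}{2n(3n+9)(k+2)}.$$
This is the required bound. $\square$

**Remark 3.** The largest mean over $\mathcal E^m_\infty$ of a $[0,1]$-valued function of $m$ rounds can be computed within $\varepsilon\le1$ by a linear program with $|\mathcal S|^{\lceil m/\varepsilon\rceil}$ variables. For fixed $m$ and $\varepsilon$, this takes time polynomial in the size of the game.

## 7 Two-Round Scenario

Conditional correlated equilibrium was defined in [11] on two rounds. The long windows used above can be traded for duplicate actions, that is, copies of an action that have the same effect on all losses.

**Theorem 5.** *Let $G$ be sensitive. For each compact effective convex set, the conclusion of Theorem 3 holds with $m=2$ in some game obtained from $G$ by duplicating actions. There is also such a game in which membership in $\mathcal E^2_\infty$ is undecidable, $\mathcal E^2_\infty$ is not semialgebraic, and $\Delta^2_k=\Theta(1/k)$.*

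The proof is given in Appendix 12. Starting from matching pennies, we obtain a fixed two-player zero-sum game in which no algorithm can decide which rational conditional correlated equilibria are limits of $\infty$-regret-free play.

## 8 Conclusion

We determined, for every finite game with rational losses, whether longer conditioning histories keep restricting the possible patterns of play. In games that are not sensitive they add nothing to swap regret. In all others, for large windows, the restrictions never stabilize and converge at the rate $\Theta(1/k)$, and their limits contain every compact effective convex set as a section. These results describe what the regret guarantee implies. A particular learning algorithm may reach only part of the limit set. Our windows are also long, and we do not know the smallest $m$ for which matching pennies becomes undecidable.

# Appendix

## 9 Proof of Theorem 1

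(a) Given a play, any sequence of horizons tending to infinity has a subsequence along which the frequencies of all finite words converge. The limits are the marginals of a stationary process $S$. Along that subsequence,
$$\frac{\mathrm{Reg}^{(i)}_k(T)}{T}\longrightarrow\sum_{a\in\mathcal N_i^k}\max_b\ \mathbb E\big[g_{i,b}(S_0)\,\mathbf 1\{(S^i_{-k+1},\dots,S^i_0)=a\}\big]. \tag{6}$$
Each term is nonnegative, since $b$ may be the last letter of $a$. So the limit is zero for all $i$ exactly when $S$ is $k$-obedient. This proves the first statement.

Conversely, let $S$ be $k$-obedient, and concatenate independent samples of $S$ of lengths $1,2,3,\dots$. After $r$ samples the length is about $r^2/2$. By Hoeffding's inequality, the number of occurrences of a fixed word inside the samples deviates from its mean by more than $\varepsilon r^2$ with probability at most $2\exp(-2\varepsilon^2r)$. Boundaries and an unfinished sample contribute $O(r)$ occurrences. By the Borel–Cantelli lemma, all word frequencies converge almost surely to those of $S$. By (6), the play is $k$-regret-free.

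When $k=\infty$, this random play satisfies $\mathbb E[g_{i,b}(s_t)\mid s^i_1,\dots,s^i_t]\le0$ at every round. By Azuma's inequality, any fixed rule that reads the player's own actions gains at most $o(T)$ almost surely. This justifies the last sentence of Remark 1.

(b) Let $r=\max(k,m)$. A distribution on $\mathcal S^r$ is a marginal of a stationary process if and only if its marginals on the first and last $r-1$ coordinates agree. The extension is a Markov chain [8, Theorem 1 and Remark 3]. These equalities and the inequalities (1), multiplied by the probabilities of the conditioning events, define a rational polytope. Its projection $\mathcal E^m_k$ is computable by elimination.

The $k$-obedient stationary laws with a given $m$-round marginal form a decreasing sequence of weakly compact sets. If all are nonempty, so is their intersection. Hence $\mathcal E^m_\infty=\bigcap_k\mathcal E^m_k$. $\square$

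## 10 Proof of Proposition 1

If $|U|=1$, no player is sensitive. Conversely, suppose that no player is sensitive, and let $\mathcal N_i'$ be the set of actions that $i$ uses in $U$. A player with $|\mathcal N_i'|\ge2$ plays his unique best response at every profile of $U$. Hence no two profiles of $U$ differ in exactly one coordinate.

The game has a Nash equilibrium. Its support is a product set contained in $U$, so it is a single profile $u$. Let $\pi$ be a correlated equilibrium with support $U$, and put $\pi'=(\pi+\delta_u)/2$. For $a\in\mathcal N'_i$ and $b\ne a$, we have
$$\sum_{s:\,s^i=a}\pi'(s)\,g_{i,b}(s)<0.$$
If $|\mathcal N_i'|\ge2$, this holds because every term with $s\in U$ is negative. Otherwise it holds because $g_{i,b}(u)<0$.

Thus every distribution on $\prod_i\mathcal N_i'$ close enough to $\pi'$ is a correlated equilibrium, and $U=\prod_i\mathcal N_i'$. A product set in which no two points differ in exactly one coordinate is a single point. $\square$

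## 11 Proof of Lemma 4

Choose a full-dimensional rational simplex containing $\mathcal V$, with barycentric coordinates $\lambda_0(v),\dots,\lambda_d(v)$. Every rational half-space can be computably rewritten as $\sum_pa_p\lambda_p(v)\ge0$ with $a\in\mathbb Z^{d+1}$. So $\mathcal V$ is defined by a recursively enumerable set $\mathcal A$ of such vectors.

The Davis–Putnam–Robinson–Matiyasevich theorem [4] states that every recursively enumerable subset of $\mathbb N^r$ is a coordinate projection of the set of zeros, in nonnegative integers, of an integer polynomial. Writing each $a_p$ as a difference of two nonnegative integers, we obtain polynomials $F,a_0,\dots,a_d\in\mathbb Z[y_1,\dots,y_e]$ such that
$$\mathcal A=\{(a_0(y),\dots,a_d(y)):\ y\in\mathbb N^e,\ F(y)=0\}.$$
Put $f_p=a_p+a_p^2F^2$. If $F(y)=0$, then $f_p(y)=a_p(y)$. Otherwise $f_p(y)\ge a_p(y)+a_p(y)^2\ge0$. Therefore $v\in\mathcal V$ if and only if $\lambda(v)\ge0$ and $\sum_p\lambda_p(v)f_p(y)\ge0$ for all $y\in\mathbb N^e$.

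Let $Z(v,y)$ be the vector that lists this sum together with all products $\lambda_p(v)y^\alpha$, where $y^\alpha$ ranges over the monomials of degree at most $\max_p\deg f_p$, including $1$. Then $v\in\mathcal V$ if and only if $Z(v,y)\ge0$ for all $y\in\mathbb N^e$.

By the binomial theorem, increasing $y_x$ by one multiplies $Z(v,y)$ on the right by an integer matrix $M_x$ that depends on neither $v$ nor $y$. Set $z(v)=Z(v,0)$, which is rational, affine and injective. Then $z(v)M_w=Z(v,y)$, where $y_x$ is the number of occurrences of $x$ in $w$. Every $y\in\mathbb N^e$ arises in this way. $\square$

## 12 Proof of Theorem 5

Given $m\ge2$, let $G'$ have action sets $\mathcal N_i^{m-1}$, with the losses of $G$ evaluated at the last coordinates. This is $G$ with duplicated actions. Define
$$\iota(s_1,\dots,s_m)=\big((s_1,\dots,s_{m-1}),(s_2,\dots,s_m)\big),$$
and extend $\iota$ to an injective linear map on $\mathbb R^{\mathcal S^m}$.

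A stationary process of $G'$ has two-round law $\iota P$ exactly when it has the form $S'_t=(S_{t-m+2},\dots,S_t)$ for a stationary process $S$ with $m$-round law $P$. In that case, a player's last $k$ actions in $G'$ carry the same information as his last $k+m-2$ actions in $G$, and his gains are the same. Hence
$$\iota P\in\mathcal E^2_k(G')\iff P\in\mathcal E^m_{k+m-2}(G),\qquad1\le k\le\infty.$$
For large $m$, this transfers Theorem 3 and Corollary 1 to $G'$.

For the rate, take $m$ large enough for Theorem 4 as well. Choose $P\in\mathcal E^m_{k+m-2}(G)$ at distance at least $\kappa/(k+m-2)$ from $\mathcal E^m_\infty(G)$. Let $S'$ be an $\infty$-obedient process of $G'$ whose two-round law is at distance $\delta$ from $\iota P$. Its last coordinates form an $\infty$-obedient process $S$ of $G$, since they give each player coarser information.

With probability at least $1-(m-1)\delta$, all the pairs $(S'_t,S'_{t+1})$ with $1\le t<m$ lie in the image of $\iota$. On that event $(S'_{m-1},S'_m)=\iota(S_1,\dots,S_m)$. So the $m$-round law of $S$ is within $m\delta$ of $P$. Together with Theorem 4, this gives
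$$\frac{\kappa}{m(k+m-2)}\le\Delta^2_k(G')\le\frac1k.\qquad\square$$
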